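# Convergence of Cumulant Corrections to Expectation Propagation in Gaussian Latent Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The ratio $R$ between the partition function of a Gaussian latent variable model and its Expectation Propagation (EP) estimate can be expanded in the higher cumulants of the tilted distributions. Let $A$ be the off-diagonal part of the EP correlation matrix. Opper, Paquet and Winther proved that for Ising models the expansion converges when $\|A\|<1$. They conjectured that the expansion of $\log R$, which is the one used in practice, then converges as well. We disprove the conjecture and find a sharp replacement. For all models with sub-Gaussian tilted distributions, the series for $\log R$ converges geometrically once $\|A\|^3\|A\|_F$ is below a constant that does not depend on the number $N$ of variables. This is optimal up to the constant, so the worst-case spectral threshold has order $N^{-1/8}$. For $R$ itself, we extend the convergence theorem beyond Ising models and determine the exact radius for bounded variables. We also give a resummation that needs no spectral condition. It applies to bounded variables and to Gaussian processes with log-concave likelihoods.

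## 1. Introduction

Expectation Propagation (Opper and Winther, 2000; Minka, 2001) replaces an intractable distribution by a Gaussian that satisfies local moment matching conditions. Opper, Paquet and Winther (2013), henceforth OPW, expressed the resulting error as a series in the cumulants that are left unmatched. The first terms of the series often improve the estimate considerably.

This paper is concerned with the whole series. OPW proved convergence of the series for $R=Z/Z_{\rm EP}$ for Ising models whose EP correlation matrix has its eigenvalues in $(0,2)$. Their argument needs a finite state space. They left other models open, and conjectured that convergence passes from $R$ to $\log R$. The logarithm matters because $R$ may be exponentially large in $N$. It is also harder to analyze, since its series is limited by the complex zeros of $R$. Our main result determines, up to a constant factor, how close to the origin these zeros can come.

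To our knowledge these questions have not been taken up since. Dehaene and Barthelmé (2015) bound the error of uncorrected EP when data are abundant. Yi (2026) controls a different truncation, over subsets of variables, for zero-field Ising models with couplings of size $O(1/N)$. Montanari and Ren (2026) study the real free energy of sparse Ising models under a spectral condition. The closest tools are zero-free regions for spin systems with external fields (Barvinok and Barvinok, 2021; Barvinok, 2026). These restrict the absolute row sums of the interaction. They are well suited to sparse models, but in terms of the spectrum they require $\|A\|=O(N^{-1/2})$. We reach the optimal order $N^{-1/8}$ and allow unbounded variables.

### 1.1 Overview

Sections 2 and 3 introduce the model and the expansion, with the Ising model as a running example. Section 4 treats the radius of convergence for $R$. The main theorem, on $\log R$, is stated and proved in Section 5. Section 6 shows that it is sharp, and also refutes the conjecture with four spins. The resummation is given in Section 7. Two auxiliary calculations appear in the appendices.

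## 2. Gaussian Latent Variable Models

We consider distributions

$$p(\mathbf x)=\frac1Z\,f_0(\mathbf x)\prod_{n=1}^N t_n(x_n),$$

where $f_0$ is the exponential of a quadratic function and the terms $t_n$ are nonnegative. In Gaussian process (GP) models, $f_0$ is the prior and $t_n$ is a likelihood. In the Ising model, $f_0(\mathbf x)=\exp(\frac12\mathbf x^TJ\mathbf x+\boldsymbol\theta^T\mathbf x)$ and $t_n$ puts equal masses on $\pm1$.

Factorized EP uses a Gaussian

$$q(\mathbf x)=\mathcal N(\mathbf x;\boldsymbol\mu,\Sigma)\propto f_0(\mathbf x)\prod_n g_n(x_n),\qquad g_n(x)=e^{\nu_nx-\tau_nx^2/2},$$

and tilted marginals $q_n(x_n)\propto q(x_n)t_n(x_n)/g_n(x_n)$. We work throughout at a fixed point, which means that $\Sigma\succ0$ and that each $q_n$ has mean $\mu_n$ and variance $\Sigma_{nn}$. With $D=\operatorname{diag}(\Sigma)$, put

$$A=D^{-1/2}\Sigma D^{-1/2}-I .$$

This matrix has zero diagonal, and we exclude the trivial case $A=0$. Its spectral and Frobenius norms are $\|A\|$ and $\|A\|_F$. The eigenvalue condition of OPW reads $\|A\|<1$.

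Any choice of $q$ and of marginals $q_n$ with matching moments is a fixed point of some model: take $f_0=q$, $t_n=q_n(x_n)/q(x_n)$ and $g_n=1$.

### 2.1 Ising Model Example

The same freedom exists within Ising models. Choose $\boldsymbol\mu\in(-1,1)^N$ and a symmetric $A$ with zero diagonal and $I+A\succ0$. Define $\Sigma$ from $A$ using $D_{nn}=1-\mu_n^2$, and set

$$J_{ij}=-(\Sigma^{-1})_{ij}\ \ (i\ne j),\qquad \theta_n=(\Sigma^{-1}\boldsymbol\mu)_n-\frac{\mu_n}{1-\mu_n^2}+\tanh^{-1}\mu_n ,$$

with $J_{nn}=0$. Choose the $g_n$ so that $q=\mathcal N(\boldsymbol\mu,\Sigma)$. The linear coefficient in the exponent of $q(x_n)/g_n(x_n)$ is then $\tanh^{-1}\mu_n$. Hence $q_n$ has mean $\mu_n$ and variance $1-\mu_n^2$, as required.

## 3. Corrections to EP

The correction factor is $R=Z/Z_{\rm EP}=\int q(\mathbf x)\prod_n q_n(x_n)/q(x_n)\,d\mathbf x$ (OPW, Section 4.1). It is unchanged by affine transformations of single coordinates. We therefore standardize the variables, so that from now on $\boldsymbol\mu=0$ and $\Sigma=I+A$. Brackets $\langle\cdot\rangle$ denote averages over *independent* $x_n\sim q_n$, and $c_{ln}$ is the $l$-th cumulant of $x_n$.

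### 3.1 The Expansion to All Orders

OPW (Section 6.1) sort the expansion by the total order of its cumulants. They show that this amounts to replacing $\Sigma$ by $I+zA$ and expanding in $z$, their $\lambda^2$. Written out, the function to be expanded is

$$R(z)=\det(I+zA)^{-1/2}\Big\langle\exp\Big(\tfrac12\,\mathbf x^TzA(I+zA)^{-1}\mathbf x\Big)\Big\rangle ,\tag{1}$$

with $R(0)=1$ and $R(1)=R$. We denote the Taylor coefficients of $R(z)$ and $\log R(z)$ at zero by $a_m$ and $b_m$.

### 3.2 The Correction as a Complex Expectation

Suppose that the tilted distributions are sub-Gaussian, so that for some $L$

$$\langle e^{x_n^2/L}\rangle\le2\quad\text{for all }n.\tag{2}$$

Jensen's inequality forces $L>1$. Such an $L$ exists for bounded variables, and for GP models with log-concave likelihoods (Appendix B).

Let $\zeta_n=x_n+ix_n'$, where the $x_n'$ are further independent standard Gaussians, also averaged by the brackets. Then

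$$\langle\zeta_n\rangle=\langle\zeta_n^2\rangle=0,\qquad\langle\zeta_n^3\rangle=c_{3n},\qquad\langle\zeta_n^4\rangle=c_{4n},\qquad\langle e^{|\zeta_n|^2/(4L)}\rangle\le2^{1/4}\sqrt2<2 .\tag{3}$$

For $|z|\,\|A\|<1/(2L)$ we have

$$R(z)=\Big\langle\exp\Big(\frac z2\,\boldsymbol\zeta^TA\boldsymbol\zeta\Big)\Big\rangle .\tag{4}$$

Indeed, the average converges absolutely by (3), and integrating over $\mathbf x'$ in an eigenbasis of $A$ gives (1). Expanding (4) shows that the coefficients of orders one and two vanish, and that $b_3=\frac1{12}\sum_{i\ne j}c_{3i}c_{3j}A_{ij}^3$ is the leading correction of OPW.

## 4. Radius of Convergence for $R$

The restriction to a finite state space can be replaced by a tail condition. For $s=2$, the condition below is essentially the one that Cramér (1946, Section 17.6) gives for Gram–Charlier series, and the conclusion is that of OPW.

**Theorem 1.**

*(a) Let $s\ge2$, and suppose that $\langle e^{x_n^2/(2s')}\rangle<\infty$ for all $s'>s$ and all $n$. Then $\sum_m a_mz^m$ converges to $R(z)$ for $|z|<1/((s-1)\|A\|)$. For every $s\ge2$ there is such a model with exactly this radius of convergence.*

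*(b) If every $q_n$ has bounded support, the radius of convergence is exactly $1/\|A\|$.*

*Proof.* (a) If $|w|\le r<1$, then $\Re\frac{w}{1+w}\le\frac r{1+r}$. For $|z|\,\|A\|\le r$, the exponential in (1) therefore has modulus at most $\exp\big(\frac{r}{2(1+r)}|\mathbf x|^2\big)$. This is integrable when $r/(1+r)<1/s$, that is, when $r<1/(s-1)$. The determinant has no zero in this disc, so $R$ is holomorphic there.

For sharpness, take $N=2$. Let each $q_n$ be the mixture of centered Gaussians with variances $s_1=s$ and $s_2=\frac12$, and weights $\pi_1=1/(2s-1)$ and $\pi_2=1-\pi_1$. Equation (4) gives

$$R(z)=\sum_{k,l}\pi_k\pi_l\big(1-(s_k-1)(s_l-1)A_{12}^2z^2\big)^{-1/2}.$$

The term $k=l=1$ is singular at the stated radius, and the others are holomorphic beyond it.

(b) The radius is at least $1/\|A\|$ by (a). Let $P_\alpha$ be the spectral projections of $A$. The average in (1) is

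$$S(z)=\Big\langle\exp\Big(\frac12\sum_\alpha\frac{z\alpha}{1+z\alpha}\,|P_\alpha\mathbf x|^2\Big)\Big\rangle ,$$

which is holomorphic away from the points $-1/\alpha$. Fix an eigenvalue with $|\alpha|=\|A\|$. If the radius were larger than $1/\|A\|$, then $S(z)^2=\det(I+zA)R(z)^2$ would be bounded near $-1/\alpha$.

Now let $z=-t/\alpha$ with $t\downarrow1$. The coefficient of $|P_\alpha\mathbf x|^2$ tends to $+\infty$, while the other coefficients stay bounded. Since $\langle|P_\alpha\mathbf x|^2\rangle=\operatorname{tr}P_\alpha\ge1$, Jensen's inequality gives $S(z)\to\infty$, a contradiction. ∎

Part (b) covers Ising models, and also the uniform noise and "GP in a box" models of OPW. In all of them the series diverges as soon as the correlation matrix has an eigenvalue above two.

## 5. Radius of Convergence for $\log R$

The series for $\log R$ is governed by the quantity

$$\Delta=L\,\|A\|^{3/4}\|A\|_F^{1/4},\qquad\text{which satisfies}\qquad L\|A\|\le\Delta\le L\|A\|N^{1/8}.$$

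**Theorem 2.** *There is a universal constant $C_0$ with the following property. Under (2), $R(z)$ is holomorphic and nonzero for $|z|\le1/(C_0\Delta)$, and*

$$|b_m|\le C_0L^3\|A\|\,\|A\|_F^2\,(C_0\Delta)^{m-3}\qquad(m\ge3).$$

*In particular, if $C_0\Delta<1$, then for every $k\ge2$*

$$\Big|\log Z-\log Z_{\rm EP}-\sum_{m=3}^kb_m\Big|\le C_0L^3\|A\|\,\|A\|_F^2\,\frac{(C_0\Delta)^{k-2}}{1-C_0\Delta}.\tag{5}$$

The proof has the following outline.

1. We write $R(z)$ as the constant component of a function $\psi$. The ambient Hilbert space is graded by the *level*, the number of variables that a component involves (Sections 5.1 and 5.2).
2. A differential equation for $\psi$ gives a rough bound on its level (Section 5.3).
3. We remove the pair contributions from $\psi$ by a transformation that preserves the constant component (Section 5.4).
4. Because EP matches variances, the transformed function is nearly constant. Its constant component therefore cannot vanish (Section 5.5).

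The space is a renormed version of that of Bargmann (1961), and the grading is the analogue of the decomposition of Efron and Stein (1981). The transformation in the third step is borrowed from the coupled cluster method (Coester, 1958; see Yarotsky, 2004, for a rigorous use). In this section, $C$ denotes universal constants.

### 5.1 A Weighted Space of Power Series

Fix $z\ne0$, and put

$$B=16LzA,\qquad\epsilon=\|B\|,\qquad\beta=\|B\|_F,\qquad\eta=\epsilon^3\beta=(16|z|\Delta)^4 .$$

We assume that $\eta$ is below a small universal constant. Since $\epsilon\le\beta$, we have $\epsilon^4\le\eta$. In particular we may assume $\epsilon\le1/160$, so that (4) applies.

Let $h_{ln}=\langle\zeta_n^l\rangle/(16L)^{l/2}$. Equation (3) gives $|h_{ln}|^2\le2\cdot4^{-l}\,l!$, and hence

$$h_{0n}=1,\qquad h_{1n}=h_{2n}=0,\qquad\sum_{l\ge1}(l+1)\frac{|h_{ln}|^2}{l!}\le1 .\tag{6}$$

Let $\mathcal S$ be the space of power series $f=\sum_{\boldsymbol\alpha} f_{\boldsymbol\alpha}\boldsymbol\xi^{\boldsymbol\alpha}$ in $\xi_1,\dots,\xi_N$ for which $\sum\boldsymbol\alpha!\,(1+|\boldsymbol\alpha|)^p|f_{\boldsymbol\alpha}|^2<\infty$ for all $p$. Let $E_n$ be the linear map that replaces $\xi_n^l$ by $h_{ln}$, and define

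$$Q_n=1-E_n,\qquad u_n=\xi_nE_n,\qquad\mathbb E=E_1\cdots E_N .$$

These operators preserve $\mathcal S$, as do $\partial_n=\partial/\partial\xi_n$ and multiplication by $\xi_n$. Operators acting on different variables commute.

The function $\psi=\exp(\frac12\boldsymbol\xi^TB\boldsymbol\xi)$ lies in $\mathcal S$. To see this, apply the identity $\sum\boldsymbol\alpha!|f_{\boldsymbol\alpha}|^2=\pi^{-N}\int_{\mathbb C^N}|f|^2e^{-|\boldsymbol\xi|^2}$ to $f(\boldsymbol\xi)=\psi(2\boldsymbol\xi)$. Expanding (4) term by term gives

$$R(z)=\mathbb E\psi .$$

In one variable, and for $0<\omega\le1$, define

$$[f]^2=\sum_{l\ge1}l!\,|f_l|^2,\qquad\|f\|_\omega^2=|Ef|^2+\omega^2[f]^2 .$$

This is a Hilbert norm in which $E$ and $Q$ are orthogonal projections. On $\mathcal S$ we use the tensor product of these norms, with inner product $(\cdot,\cdot)$. The subscript $\omega$ is dropped when it is fixed. Appendix A derives the following bounds from (6), for all $f\in\mathcal S$:

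$$\|Q_nf\|\le\sqrt3\,\|\partial_nf\|,\qquad\|\xi_nQ_nf\|\le\sqrt{27}\,\omega^{-1}\|\partial_nf\|,\tag{7}$$

$$\|u_nf\|\le\omega\|f\|,\qquad\|\xi_nu_nf\|\le\sqrt2\,\omega\|f\|,\tag{8}$$

$$\|u_n\partial_nf\|\le\sqrt2\,\|Q_nf\|,\qquad\|u_n\xi_nf\|\le\|Q_nf\|.\tag{9}$$

The level operator is $\mathcal L=\sum_nQ_n$. Let $f^{(k)}$ be the component of $f$ on which $\mathcal L=k$. These components do not depend on $\omega$ and are orthogonal for every $\omega$. They satisfy $f^{(0)}=\mathbb Ef$ and $\|f^{(k)}\|_\omega=\omega^k\|f^{(k)}\|_1$. We write

$$\ell(f)=(f,\mathcal Lf)=\sum_n\|Q_nf\|^2,\qquad\mathcal D(f)=\sum_n\|\partial_nf\|^2 ,$$

so that

$$\ell(f)\le3\mathcal D(f),\qquad\omega\frac{d}{d\omega}\|f\|_\omega^2=2\ell(f).\tag{10}$$

Finally, the *size* of a family $(f_i)_{i\le N}$ will mean $(\sum_i\|f_i\|^2)^{1/2}$. Passing from $(f_i)$ to $(\sum_jB_{ij}f_j)$ multiplies the size by at most $\epsilon$.

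### 5.2 Operators that Raise the Level

Put $v_i=\sum_jB_{ij}u_j$. This operator raises the level by one. Because $B_{ii}=0$, it does not act on $\xi_i$.

**Lemma 3.** *For $f\in\mathcal S$,*

$$\sum_i\|v_if\|^2\le\omega^2\big(\beta^2\|f\|^2+\epsilon^2\ell(f)\big),\tag{11}$$

$$\sum_i\|v_iQ_if\|^2\le2\omega^2\epsilon^2\ell(f),\tag{12}$$

$$\sum_i\|v_i^2f\|^2\le\omega^4\epsilon^2\big(f,(\mathcal L+2)(\beta^2+\epsilon^2\mathcal L)f\big).\tag{13}$$

*Proof.* In one variable, $u$ vanishes on the range of $Q$. It maps the unit vector $1$ to the vector $\xi$, which lies in that range and has norm $\omega$. Hence $u_j^*u_j=\omega^2E_j$ and $0\preceq u_ju_j^*\preceq\omega^2Q_j$.

Let $r_i^2=\sum_j|B_{ij}|^2$, so that $r_i\le\epsilon$ and $\sum_i r_i^2=\beta^2$. Since $v_i^*v_i-v_iv_i^*=\sum_j|B_{ij}|^2(u_j^*u_j-u_ju_j^*)$, we have

$$\|v_if\|^2\le\omega^2r_i^2\|f\|^2+\|v_i^*f\|^2,\qquad\sum_i\|v_i^*f\|^2\le\epsilon^2\sum_j\|u_j^*f\|^2\le\omega^2\epsilon^2\ell(f).$$

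Summing over $i$ gives (11). For (12), apply the first inequality to $Q_if$ and use $\|v_i^*Q_if\|=\|Q_iv_i^*f\|\le\|v_i^*f\|$.

The same two inequalities show that $\|v_ih\|^2\le\omega^2\epsilon^2(k+2)\|h\|^2$ when $h$ has level $k+1$. Apply this to $h=v_if^{(k)}$, and then use (11). The vectors $v_i^2f^{(k)}$ are orthogonal for different $k$, so (13) follows. ∎

### 5.3 A Rough Bound on the Level

Using $\xi_j=u_j+\xi_jQ_j$, we can write the differential equation for $\psi$ as

$$\partial_i\psi=\sum_jB_{ij}\xi_j\psi=v_i\psi+\sum_jB_{ij}\xi_jQ_j\psi .\tag{14}$$

Taking sizes, and using (7), (10) and (11), gives

$$\sqrt{\mathcal D(\psi)}\le\omega\beta\|\psi\|+\big(\sqrt3\,\omega\epsilon+\sqrt{27}\,\epsilon/\omega\big)\sqrt{\mathcal D(\psi)} .$$

For $20\epsilon\le\omega\le1$, the factor in parentheses is less than $\frac12$. Thus $\ell(\psi)\le12\omega^2\beta^2\|\psi\|^2$. Integrating the second relation in (10) yields

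$$\|\psi\|_{\omega_2}^2\le e^{12\omega_2^2\beta^2}\|\psi\|_{\omega_1}^2\qquad(20\epsilon\le\omega_1\le\omega_2\le1).\tag{15}$$

### 5.4 Removing the Pairs

Define

$$G=\frac12\sum_{i,j}B_{ij}u_iu_j=\frac12\sum_iu_iv_i,\qquad\phi=e^{-G}\psi .$$

The operator $G$ raises the level by two. Hence $e^{\pm G}$ are finite sums, $\phi$ is a nonzero element of $\mathcal S$, and

$$\phi^{(0)}=\psi^{(0)}=R(z).\tag{16}$$

We first transfer (15) to $\phi$. By the Cauchy–Schwarz inequality and (11),

$$2|(f,Gf)|\le\sum_i\|u_i^*f\|\,\|v_if\|\le\omega^2\sqrt{\ell(f)}\sqrt{\beta^2\|f\|^2+\epsilon^2\ell(f)}\le\ell(f)+\omega^2\beta^2\|f\|^2 .$$

Let $f_t=e^{\pm tG}f$, and measure it with the weight $\omega_t=2^{-t}\omega$. By (10), and since $2\log2>1$,

$$\frac d{dt}\|f_t\|_{\omega_t}^2=\pm2\Re(f_t,Gf_t)-(2\log2)\,\ell(f_t)\le\omega^2\beta^2\|f_t\|_{\omega_t}^2 .$$

It follows that

$$\|e^{\pm G}f\|_{\omega/2}^2\le e^{\omega^2\beta^2}\|f\|_\omega^2\qquad(0<\omega\le1).\tag{17}$$

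From now on we fix $\omega=40\epsilon\le\frac14$. Applying (17), then (15), then (17) again,

$$\|\phi\|_{2\omega}^2\le e^{16\omega^2\beta^2}\|\psi\|_{4\omega}^2\le e^{208\omega^2\beta^2}\|\psi\|_{\omega/2}^2\le e^{209\omega^2\beta^2}\|\phi\|_\omega^2 .$$

In terms of the probabilities $p_k=\|\phi^{(k)}\|^2/\|\phi\|^2$, this says that $\sum_kp_k4^k\le e^{209\omega^2\beta^2}$. The function $(1+\log y)^2$ is increasing and concave for $y\ge1$, so Jensen's inequality gives

$$\big(\phi,(1+\mathcal L)^2\phi\big)\le(1+209\omega^2\beta^2)^2\|\phi\|^2\le C(1+\epsilon^4\beta^4)\|\phi\|^2 .\tag{18}$$

### 5.5 Absence of Zeros

For each $n$, the operator $G$ is the sum of $u_nv_n$ and a commuting operator that does not act on $\xi_n$. Also $u_n^2=0$. An operator $X$ that acts on $\xi_n$ alone therefore satisfies

$$e^{-G}Xe^G=(1-u_nv_n)X(1+u_nv_n)=X+(Xu_n-u_nX)v_n-u_nXu_nv_n^2 .$$

We have $\partial_nu_n=E_n$ and $u_n\partial_nu_n=u_n$. Moment matching gives $u_n\xi_nu_n=h_{2n}u_n=0$. Hence

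$$e^{-G}\partial_ie^G=\partial_i+E_iv_i-u_i\partial_iv_i-u_iv_i^2,\qquad e^{-G}\xi_je^G=\xi_j+\xi_ju_jv_j-u_j\xi_jv_j .$$

Equation (14) becomes

$$\partial_i\phi=\underbrace{v_iQ_i\phi+u_i\partial_iv_i\phi+\sum_jB_{ij}\big(\xi_jQ_j\phi-u_j\xi_jv_j\phi\big)}_{X_i}+\underbrace{\sum_jB_{ij}\,\xi_ju_jv_j\phi}_{Y_i}+\underbrace{u_iv_i^2\phi}_{W_i}.\tag{19}$$

Write $\ell$ and $\mathcal D$ for $\ell(\phi)$ and $\mathcal D(\phi)$. By (7), (9) and (12), the size of $(X_i)$ is at most

$$(\sqrt2+2+\sqrt2\,\epsilon)\,\omega\epsilon\sqrt\ell+\frac{\sqrt{27}}{40}\sqrt{\mathcal D}\le\frac12\sqrt{\mathcal D}.$$

By (8) and (11), together with $\epsilon^6\beta^2=\eta^2$ and $\epsilon^8\le\eta^2$,

$$\sum_i\|Y_i\|^2\le2\epsilon^2\omega^4\big(\beta^2\|\phi\|^2+\epsilon^2\ell\big)\le C\eta^2\big(\|\phi\|^2+\mathcal D\big).$$

By (8), (13) and (18),

$$\begin{aligned}\sum_i\|W_i\|^2&\le\omega^6\epsilon^2\beta^2\big(\ell+2\|\phi\|^2\big)+\omega^6\epsilon^4\big(\phi,(1+\mathcal L)^2\phi\big)\\&\le C\epsilon^2\eta^2\big(\|\phi\|^2+\mathcal D\big)+C\big(\epsilon^{10}+\epsilon^2\eta^4\big)\|\phi\|^2\\&\le C\eta^2\big(\|\phi\|^2+\mathcal D\big).\end{aligned}$$

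Taking sizes in (19) now gives $\sqrt{\mathcal D}\le\frac12\sqrt{\mathcal D}+C\eta(\|\phi\|+\sqrt{\mathcal D})$. For small $\eta$ we conclude that $\ell\le3\mathcal D\le C\eta^2\|\phi\|^2$.

By (16), $\|\phi\|^2-|R(z)|^2=\sum_{k\ge1}\|\phi^{(k)}\|^2\le\ell$. If $\eta$ is below a sufficiently small universal constant, then

$$|R(z)|^2\ge\tfrac12\|\phi\|^2>0,\qquad\ell\le C\eta^2|R(z)|^2 .\tag{20}$$

This proves the first assertion of Theorem 2.

### 5.6 The Truncation Error

Differentiating (4) gives $zR'(z)=\sum_{i<j}B_{ij}\,\mathbb E(\xi_i\xi_j\psi)$. Since $h_{1n}=h_{2n}=0$, we have $\mathbb E\,\xi_i\xi_ju_n=0$ for all $n$ and all $i\ne j$. We may therefore replace $\psi=e^G\phi$ by $\phi$ in this sum.

Let $\phi_{ij}=Q_iQ_j\prod_{n\ne i,j}E_n\phi$. The one-variable bound $|E(\xi f)|\le[f]=\omega^{-1}\|Qf\|$ of Appendix A gives $|\mathbb E(\xi_i\xi_j\phi)|\le\omega^{-2}\|\phi_{ij}\|$. Moreover, $\sum_{i<j}\|\phi_{ij}\|^2=\|\phi^{(2)}\|^2\le\ell$. The Cauchy–Schwarz inequality and (20) yield

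$$\Big|\frac{zR'(z)}{R(z)}\Big|\le C\beta\omega^{-2}\eta\le C\epsilon\beta^2\le CL^3\|A\|\,\|A\|_F^2\,|z|^3 .$$

The function $zR'(z)/R(z)$ has Taylor coefficients $mb_m$. For $C_0$ large enough, Cauchy's estimate on the circle $|z|=1/(C_0\Delta)$ gives the stated bound on $b_m$. Summing the geometric tail gives (5), and completes the proof of Theorem 2. ∎

### 5.7 Consequences

Suppose that $L\|A\|\le N^{-1/8-\delta}$ for a fixed $\delta>0$. Then the right side of (5) tends to zero with $N$ for any fixed $k>2+5/(8\delta)$. By (4), the coefficients $b_3,\dots,b_k$ can be computed from $A$ and the first $k$ cumulants in $N^{O(k)}$ operations. A fixed number of corrections thus recovers $Z$ up to a factor $1+o(1)$, in the manner of the interpolation method of Barvinok (2016).

The theorem also covers corrections to moments. The mean of a polynomial under $p$ is the value at $z=1$ of a ratio. Its numerator is (1) with the polynomial inserted in the average, and its denominator is $R(z)$. The ratio is holomorphic in the disc of Theorem 2.

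## 6. Counterexamples

Theorem 2 cannot be improved beyond its constant. Our construction was suggested by the bounds of Mingo and Speicher (2012) for sums indexed by graphs. There, each end block attached to the rest of a graph by a single edge can contribute a factor $\sqrt N$. In the cumulant expansion the smallest such block is a triple edge, so that four edges can contribute $\sqrt N$.

### 6.1 Sharpness of the Exponent

Take $N=2M+1$ variables, labeled $0,1,\dots,M,1',\dots,M'$. For $0<\alpha<1/\sqrt2$, let the nonzero entries of the symmetric matrix $A$ be

$$A_{0j}=\alpha/\sqrt M,\qquad A_{jj'}=\alpha\qquad(j=1,\dots,M).\tag{21}$$

Its eigenvalues lie in $\{0,\pm\alpha,\pm\sqrt2\alpha\}$, and

$$\|A\|=\sqrt2\,\alpha,\qquad\|A\|^{3/4}\|A\|_F^{1/4}=\|A\|(M+1)^{1/8}.$$

**Theorem 4.** *Let all the $q_n$ equal one standardized sub-Gaussian distribution whose cumulants satisfy $c_3c_4\ne0$. There is a constant $C_1$, depending only on this distribution, such that for the matrix (21) and all large $M$, the function $R(z)$ has a zero with*

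$$|z|\le\frac{C_1}{\|A\|^{3/4}\|A\|_F^{1/4}} .$$

*Consequently, the smallest radius of convergence of $\sum_m b_mz^m$, among $N\times N$ matrices with a given norm $\|A\|<1$, is of order $N^{-1/8}/\|A\|$.*

*Proof.* Since $R$ depends only on $\alpha z$, we absorb $\alpha$ into $z$. Constants in this proof may depend on the distribution. For independent copies $\zeta,\tilde\zeta$ of $\zeta_n$, put

$$F(z,y)=\langle e^{z\zeta\tilde\zeta+y\zeta}\rangle,\qquad H(z,y)=F(z,y)/F(z,0).$$

For small $|z|$, conditioning on $\zeta_0$ in (4) gives

$$R(z)/F(z,0)^M=\big\langle H(z,z\zeta_0/\sqrt M)^M\big\rangle .\tag{22}$$

By (3), $F(z,0)=1+O(z^3)$, and

$$\partial_yF(z,0)=\sum_l\frac{z^l}{l!}\langle\zeta^{l+1}\rangle\langle\zeta^l\rangle=d\,z^3+O(z^4),\qquad d=\frac{c_3c_4}6\ne0 .$$

We now use $|e^{y\zeta}-1-y\zeta|\le|y\zeta|^2e^{|y\zeta|}$ and $|y\zeta|\le|\zeta|^2/(16L)+4L|y|^2$. Uniformly for small $|z|$ and all $y\in\mathbb C$, they give

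$$H(z,y)=1+\big(dz^3+O(z^4)\big)y+O\big(|y|^2e^{C|y|^2}\big).$$

In particular $|H(z,y)|\le\exp(C|z|^3|y|+C|y|^2)$.

Set $z=wM^{-1/8}$, with $w$ in a bounded set. For fixed $\zeta_0$, the integrand in (22) converges to $e^{dw^4\zeta_0}$, uniformly in $w$. It is bounded by $\exp(C|\zeta_0|+o(1)|\zeta_0|^2)$. By (3) and dominated convergence,

$$\frac{R(wM^{-1/8})}{F(wM^{-1/8},0)^M}\longrightarrow\langle e^{dw^4\zeta}\rangle=e^{-d^2w^8/2}\langle e^{dw^4x}\rangle$$

locally uniformly in $w$.

The function $t\mapsto\langle e^{tx}\rangle$ is entire of order at most two. If it had no zero, Hadamard's factorization theorem would make it the exponential of a quadratic, contradicting $c_3\ne0$. The limit therefore has a zero $w_*$, and it equals one at $w=0$. By Hurwitz's theorem, $R$ has a zero at $(w_*+o(1))M^{-1/8}$.

The series for $\log R$ cannot converge beyond a zero of $R$. This gives the upper bound in the last assertion, where for even $N$ we add an uncoupled variable. The lower bound is Theorem 2. ∎

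### 6.2 Ising Model Example

A spin with mean $\frac12$ has standardized cumulants $c_3=-2/\sqrt3$ and $c_4=-2/3$. In (21), take $\alpha$ to be a sufficiently large constant times $N^{-1/8}$, and realize the result as an Ising model by Section 2.1.

All eigenvalues of the EP correlation matrix then tend to one. By Theorem 1, the radius of convergence for $R$ tends to infinity. Nevertheless, the series for $\log R$ diverges at $z=1$ for all large $N$. The conjecture of OPW is therefore false, and it remains false if $(0,2)$ is replaced by any fixed interval around one.

### 6.3 Four Spins without a Field

OPW verified their conjecture for two spins, and went on to discuss the isotropic model without external field. That model already gives a counterexample at $N=4$.

Let $A_{ij}=\alpha>0$ for $i\ne j$, so that $\|A\|=3\alpha$, and put $w=\alpha z$. The quantity $(\sum_nx_n)^2/4$ takes the values $0,1,4$ with probabilities $\frac38,\frac12,\frac18$. Equation (1) becomes

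$$R(z)=\frac{e^{-2w/(1-w)}}{(1+3w)^{1/2}(1-w)^{3/2}}\cdot\frac{3+4y+y^4}8,\qquad y=\exp\frac{2w}{(1+3w)(1-w)} .$$

This vanishes when $y=-1$, and so in particular when

$$3w-1/w=2+2i/\pi .$$

If $\frac13\le|w|\le1$, the real part of the left side has modulus at most $2$, with equality only for real $w$. Hence neither root of this quadratic equation lies in that annulus. The product of the roots is $-\frac13$, so one root $w_*$ satisfies $|w_*|<\frac13$. Numerically, $|w_*|\approx0.3312$.

For $|w_*|<\alpha<\frac13$, which corresponds to couplings slightly below $\frac14$, the series for $R$ converges and the series for $\log R$ diverges.

## 7. Resummation without a Spectral Condition

Even when the series for $R$ diverges, its coefficients can be recombined into a convergent one. We use conformal mapping, a standard device in perturbation theory (see Caliceti et al., 2007).

Choose $z_-<0<1<z_+$ and $0<\varphi\le\pi$, and define

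$$y(z)=\frac{1-z/z_-}{1-z/z_+},\qquad\Omega=\{z:\ |\arg y(z)|<\varphi\}.$$

The equation $y(z(w))=\big(\frac{1+w}{1-w}\big)^{2\varphi/\pi}$ defines a conformal map $z(w)$ from the unit disc onto $\Omega$. It satisfies $z(0)=0$ and $z(w_1)=1$, where

$$w_1=\tanh\Big(\frac\pi{4\varphi}\log y(1)\Big)\in(0,1).$$

Write $R(z(w))=\sum_m\tilde a_mw^m$. Each $\tilde a_m$ is an explicit linear combination of $a_0,\dots,a_m$.

**Theorem 5.** *Suppose that either*

*(a) every $q_n$ has bounded support, or*

*(b) $f_0$ is a nondegenerate Gaussian density and every $t_n$ is a log-concave function.*

*At every EP fixed point there is an explicit choice of $z_-$, $z_+$ and $\varphi$ for which*

$$\limsup_{k\to\infty}\Big|\frac Z{Z_{\rm EP}}-\sum_{m=0}^k\tilde a_mw_1^m\Big|^{1/k}\le w_1<1 .$$

*In case (a) one can take $w_1=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa$ is the condition number of $I+A$.*

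*Proof.* It is enough to show that $R$ is holomorphic on $\Omega$, because the series in $w$ then has radius at least one.

Let $\gamma_{\min}$ and $\gamma_{\max}$ be the extreme eigenvalues of $I+A$. Since $\operatorname{tr}A=0$, we have $\gamma_{\min}<1<\gamma_{\max}$. In case (a), take

$$z_-=-1/(\gamma_{\max}-1),\qquad z_+=1/(1-\gamma_{\min}),\qquad\varphi=\pi .$$

Then $\Omega$ is the plane cut along $(-\infty,z_-]$ and $[z_+,\infty)$. It is simply connected and $I+zA$ is invertible on it, so (1) is holomorphic there. Here $y(1)=\kappa$, which gives the stated value of $w_1$. Case (b) is treated in Appendix B. ∎

Case (a) includes every Ising model. Case (b) includes GP classification with probit or logistic likelihoods.

## 8. Future Directions

The constant in Theorem 2 is large, and we have not tried to optimize it. A moderate explicit value would turn (5) into a practical error certificate, since $\Delta$ can be computed from the EP solution.

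The theorem is sharp in the worst case, but particular matrices, such as sparse ones, can have a much larger radius. It would be useful to have a single criterion that contains both Theorem 2 and the row sum conditions. Finally, Theorem 5 gives a rate for each fixed model, and does not assert that few terms suffice when $N$ is large. How many are needed for GP classification on typical data remains to be understood.

## Appendix A. Estimates in One Variable

It suffices to prove (7)–(9) in one variable. The general case follows by expanding in an orthonormal basis of the other $N-1$ tensor factors.

By (6) and the Cauchy–Schwarz inequality,

$$|Ef-f_0|=\Big|\sum_{l\ge1}f_lh_l\Big|\le[f],\qquad|E(\xi f)|=\Big|\sum_{l\ge1}f_lh_{l+1}\Big|\le[f],$$

$$|Ef'|=\Big|\sum_{l\ge1}lf_lh_{l-1}\Big|\le[f]\Big(\sum_{l\ge0}(l+1)\frac{|h_l|^2}{l!}\Big)^{1/2}\le\sqrt2\,[f].$$

Since $h_1=h_2=0$, we have $\|\xi\|_\omega=\omega$ and $\|\xi^2\|_\omega=\sqrt2\,\omega$. Together with $\|Qf\|_\omega=\omega[f]$, these facts give (8) and (9).

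For (7), let $|f|_*^2=\sum_{l\ge0}l!\,|f_l|^2$. The bound on $|Ef-f_0|$ implies $\frac13|f|_*^2\le\|f\|_1^2\le3|f|_*^2$, and hence

$$\tfrac13\omega^2|f|_*^2\le\|f\|_\omega^2\le3|f|_*^2 .$$

Also $|f'|_*^2=\sum_l l\cdot l!\,|f_l|^2\ge[f]^2$. Therefore $\|Qf\|_\omega^2\le\omega^2|f'|_*^2\le3\|f'\|_\omega^2$, which is the first bound in (7). For the second, note that

$$|\xi Qf|_*^2=|f_0-Ef|^2+\sum_{l\ge1}(l+1)!\,|f_l|^2\le3|f'|_*^2 .$$

Thus $\|\xi Qf\|_\omega^2\le9|f'|_*^2\le27\omega^{-2}\|f'\|_\omega^2$.

## Appendix B. Log-Concave Likelihoods

Assume case (b) of Theorem 5. In standardized coordinates,

$$q_n(x)\propto t_n(x)\exp\big(-\nu_nx-\tfrac12(1-\tau_n)x^2\big).$$

A density proportional to a log-concave function times $e^{-ax^2/2}$, with $a>0$, has variance at most $1/a$ (Brascamp and Lieb, 1976). As $q_n$ has variance one, it follows that $\tau_n\ge0$.

Let $T=\operatorname{diag}(\tau_n)$. The matrix $\Sigma^{-1}-T$ is the precision of $f_0$ and is positive definite. Hence $\vartheta=\|T^{1/2}\Sigma T^{1/2}\|<1$, and the diagonal entries give $\tau_n\le\vartheta$. A log-concave function is bounded by the exponential of an affine function, so each $q_n$ is sub-Gaussian.

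Choose $0<\delta\le\min(\gamma_{\min},1/\gamma_{\max})$ and $0<\varphi<\pi/2$ such that

$$(1+\delta)\vartheta<\cos^2\varphi ,$$

and set $z_-=-\delta$ and $z_+=1+\delta$. Write $\Sigma_z=I+zA$. The endpoint matrices satisfy

$$0\prec\Sigma_{z_-}\preceq(1+\delta)I,\qquad0\prec\Sigma_{z_+}\preceq(1+\delta)\Sigma .$$

By convexity, for real $t\in[z_-,z_+]$ we have $\Sigma_t\succ0$ and $\|T^{1/2}\Sigma_tT^{1/2}\|\le(1+\delta)\vartheta$. The latter bound is equivalent to $T\preceq(1+\delta)\vartheta\,\Sigma_t^{-1}$.

For $z\in\Omega$, write $(z-z_-)/(z_+-z)=re^{i\chi}$ with $r>0$ and $|\chi|<\varphi$. In an eigenbasis of $A$, the eigenvalues of $\Sigma_z^{-1}$ are

$$\frac{1+re^{i\chi}}{\sigma_-+re^{i\chi}\sigma_+},$$

where $\sigma_\pm>0$ are the corresponding eigenvalues of $\Sigma_{z_\pm}$. The arguments of the numerator and the denominator both lie between $0$ and $\chi$. The numerator has modulus at least $(1+r)\cos\varphi$, and the denominator has modulus at most $\sigma_-+r\sigma_+$. With $t=(z_-+rz_+)/(1+r)$, we obtain

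$$\Re\,\Sigma_z^{-1}\succeq\cos^2\varphi\;\Sigma_t^{-1}\succ T .$$

After the densities $q_n$ are inserted, the integrand in (1) is bounded in modulus by

$$\exp\Big(\text{an affine function of }\mathbf x-\tfrac12\mathbf x^T\big(\Re\,\Sigma_z^{-1}-T\big)\mathbf x\Big).$$

The integral therefore converges locally uniformly on $\Omega$. The determinant has no zero on this simply connected set, so $R$ is holomorphic there. This completes the proof of Theorem 5.
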